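# A Short Proof of the QPTAS for Laminar Non-Preemptive Speed Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive speed scaling on a single processor with power function $P(s)=s^\alpha$, for a constant $\alpha>1$. Each job has a volume and a time window, and must run without interruption inside that window. The goal is to use as little energy as possible. Huang and Ott proved that the problem has a quasipolynomial-time approximation scheme (QPTAS) when the windows form a laminar family.

We give a short, self-contained proof of their theorem, with the same order of running time. It rests on the observation that, in some near-optimal schedule, every job occupies an $\Omega(\epsilon/n)$ fraction of its own window. After rounding, any subproblem then inherits only logarithmically many different processing times, for fixed $\epsilon$. A recursion with three rules can keep track of these exactly.

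## 1 Introduction

A processor can save energy by slowing down, as long as its jobs still meet their deadlines. Yao, Demers, and Shenker [9] modeled this trade-off as follows. Job $j$ has a *volume* $v_j$ and a *time window* $[r_j,d_j)$ in which this volume must be processed. Running at speed $s$ draws power $s^\alpha$, and one seeks a schedule of least total energy.

We consider the *non-preemptive* version, in which no job may be interrupted. An instance is *laminar* if any two of its windows are nested or disjoint. The problem is strongly NP-hard even on such instances [1], and the main theorem of Huang and Ott [5] is that they admit a QPTAS. The purpose of this paper is to prove that theorem in a simpler way.

### 1.1 Our Results and Techniques

For laminar instances with $n$ jobs and any $0<\epsilon\le 1/5$, we compute a $(1-4\epsilon)^{1-\alpha}$-approximation with $n^{O(\epsilon^{-1}\log(n/\epsilon))}$ arithmetic operations. Volumes and window lengths may vary arbitrarily.

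As in [5], we use a dynamic program whose subproblems leave room for jobs with larger windows, and record only how many such jobs there are of each size. The obstacle is that there may be too many sizes. Huang and Ott round the volumes and retain only the largest size classes, so their recursion loses jobs. They control this loss through a relaxed notion of schedule ("$\delta$-omitted schedules"), an induction that maintains a large witness for each lost job, and a final repair step. Two changes make the argument shorter.

**Long Execution Intervals:** We classify jobs by processing time instead of volume, and show that each job can be given an $\Omega(\epsilon/n)$ fraction of its window. If a job runs inside an interval $I$ and its window contains $I$, then its processing time lies between $\Omega(\epsilon/n)\,|I|$ and $|I|$. So there are few sizes to begin with, and no job is ever omitted. The same fact reduces the discretization of time to shrinking each execution interval separately.

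**Cuts Between Jobs:** We split subproblems at endpoints of execution intervals instead of endpoints of windows. No job crosses such a cut, so the separate treatment of crossing jobs in [5] disappears. Numbering the jobs by deadline replaces the binary tree constructed there.

### 1.2 Related Work

The preemptive problem is solvable in polynomial time [9]. For the non-preemptive problem, Antoniadis and Huang [1] gave the first constant-factor approximation. The constant was later improved by Bampis et al. [2], Cohen-Addad et al. [4], and Bampis, Letsios, and Lucarelli [3].

The work closest to ours is that of Huang and Ott [5]. We take from it the plan of combining grid points with a table indexed by counts of inherited jobs. Their dynamic program in turn builds on ideas of Muratore, Schwarz, and Woeginger [8].

Im and Shadloo [7] subsequently obtained a QPTAS for arbitrary windows and for several processors, which is more general than the result proved here. Their approach follows the framework of Im, Li, Moseley, and Torng [6], which compresses the states of an exponential dynamic program into sketches and offsets the lost information by resource augmentation. Our proof needs no sketches. The rounding to aligned intervals in Lemma 2 is an idea we recall from [6], as is the principle behind Lemma 1 that a little extra speed makes room for jobs that are tiny compared with their windows. (Our account of the methods of [6, 7] is partly from memory.) Our contribution is the short proof obtained by combining these ideas with the recursion of Section 3. No result from the papers above is used in it.

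### 1.3 Organization of the Paper

Section 2 fixes the notation and shows that a near-optimal schedule can be built from long, aligned intervals. Section 3 gives the dynamic program and the main theorem. Complete proofs are in the appendix.

## 2 Preliminaries and Notations

The jobs are $1,\dots,n$, with $n\ge2$. Job $j$ has volume $v_j>0$ and a nonempty window $W_j=[r_j,d_j)$. Time intervals are half-open, and $|I|$ is the length of $I$. By Jensen's inequality, the cheapest way to process $j$ in time $p$ is at constant speed, which costs

$$E_j(p):=\frac{v_j^\alpha}{p^{\alpha-1}}.$$

We therefore regard a *schedule* as a family $X=(X_1,\dots,X_n)$ of pairwise disjoint nonempty intervals $X_j\subseteq W_j$. Its energy is $E(X):=\sum_j E_j(|X_j|)$, and OPT is the infimum of $E(X)$ over all schedules. Throughout, we fix

$$0<\epsilon\le\frac15\qquad\text{and}\qquad \eta:=\frac{\epsilon}{4n}.$$

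The first lemma is the key to the proof. Trimming both ends of every execution interval creates idle time in every window, and this idle time suffices to rehouse all jobs that are too short.

**Lemma 1.** *For every schedule $X$ there is a schedule $Y$ with $|Y_j|\ge\max\{(1-2\epsilon)|X_j|,\ 2\eta|W_j|\}$ for all $j$.*

We next round lengths and positions in a single step.

**Definition 1 (Slot).** A *slot* is an interval whose length $p$ is an integer power of $1+\epsilon$ and whose left endpoint is an integer multiple of $\epsilon p$. It is *admissible* for job $j$ if it lies in $W_j$ and $p\ge\eta|W_j|$. A *slot schedule* gives each job a slot that is admissible for it. A *grid point* is an endpoint of a slot that is admissible for some job.

For any $x>0$, the number of integer powers of $1+\epsilon$ between $\eta x$ and $x$ is at most

$$L:=1+\lfloor\log_{1+\epsilon}(1/\eta)\rfloor=O\big(\epsilon^{-1}\log(n/\epsilon)\big).$$

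Thus the admissible slots of a job have at most $L$ different lengths, and at most $1+1/(\epsilon\eta)$ positions for each length. The number of grid points is therefore $g=O(n^2L/\epsilon^2)$.

**Lemma 2.** *For every schedule $X$ there is a slot schedule $Z$ with $E(Z)\le(1-4\epsilon)^{1-\alpha}E(X)$.*

## 3 Laminar Instances

We begin with an example, ignoring the rounding. Let jobs $1,2,3$ have windows $[0,2)$, $[2,4)$, $[0,4)$, and suppose they should run in $[0,1.5)$, $[2.5,4)$, $[1.5,2.5)$. Job 3 may run anywhere in $[0,4)$. Once its processing time is chosen, we can pay for it and remember only that an interval of length 1 must stay free. We then cut time at $2.5$, sending job 2 to the right, and job 1 and the reservation to the left. A second cut at $1.5$ separates job 1 from the reservation. Each of the jobs 1 and 2 is now alone in an interval inside its window, and can be treated like job 3.

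In general, number the jobs by nondecreasing deadline, breaking ties by putting shorter windows first. Laminarity then gives

$$i\le j\quad\Longrightarrow\quad W_i\subseteq W_j\ \text{ or }\ d_i\le r_j. \tag{1}$$

Indeed, if the two windows are disjoint, then $W_i$ is the earlier one. If $W_j\subseteq W_i$, then the deadlines agree, and the tie-breaking forces $W_i=W_j$.

**Definition 2 (State).** A *state* is a triple $(S,I,M)$, where

- $S$ is a possibly empty set of consecutively numbered jobs,
- $I=[a,b)$ for two grid points $a<b$, and
- $M$ is a multiset of at most $n$ integer powers of $1+\epsilon$, each between $\eta|I|$ and $|I|$.

A state represents the task of scheduling $S$ inside $I$ while reserving a separate free interval for each length in $M$. For a fixed $I$, there are at most $(n+1)^L$ choices of $M$.

**Dynamic Program.** For a state with $I=[a,b)$, let $F(S,I,M)$ be the minimum of the values offered by the following rules. Only choices in which every triple is a state are allowed, and the minimum is $\infty$ if there is no such choice. The sign $+$ between multisets denotes union with multiplicities.

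1. **Stop.** If $S=\emptyset$ and the lengths in $M$ sum to at most $|I|$, offer $0$.

2. **Reserve.** If $S\neq\emptyset$ and its last job $j=\max S$ satisfies $I\subseteq W_j$, offer for every length $p$
$$E_j(p)+F(S\setminus\{j\},\,I,\,M+\{p\}).$$

3. **Cut.** For every grid point $m$ with $a<m<b$, every split of $S$ into an initial part $S_1$ and the remainder $S_2$ (either may be empty), and every split $M=M_1+M_2$, offer
$$F(S_1,[a,m),M_1)+F(S_2,[m,b),M_2).$$

The *size* of a state is $|S|$ plus the number of grid points in $I$. The rules refer only to states of smaller size, so $F$ is well defined. The next lemma says that finite values correspond to actual schedules.

**Lemma 3.** *If $F(S,I,M)$ is finite, then $I$ contains pairwise disjoint intervals, one inside $W_j$ for each $j\in S$ and one of length $p$ for each element $p$ of $M$, such that the jobs of $S$ use energy $F(S,I,M)$ in their intervals.*

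Conversely, the recursion can follow any slot schedule. In the statement below, $R$ stands for the jobs that have already been turned into reservations.

**Lemma 4.** *Let $Z$ be a slot schedule of a laminar instance. Let $S$ be a set of consecutively numbered jobs, $R$ a set of jobs disjoint from $S$, and $I=[a,b)$ for grid points $a<b$. Suppose that*

$$Z_i\subseteq I\ \text{ for all } i\in S\cup R,\qquad I\subseteq W_i\ \text{ for all } i\in R.$$

*Let $M(R)$ be the multiset of the lengths $|Z_i|$, $i\in R$. Then $(S,I,M(R))$ is a state, and $F(S,I,M(R))\le\sum_{i\in S}E_i(|Z_i|)$.*

Applying Lemmas 3 and 4 to the set of all jobs, and comparing with Lemma 2, yields the theorem.

**Theorem 1.** *Let $\alpha>1$ be a constant and $0<\epsilon\le1/5$. For every laminar instance, a schedule of energy at most $(1-4\epsilon)^{1-\alpha}\,\mathrm{OPT}$ can be computed with $n^{O(\epsilon^{-1}\log(n/\epsilon))}$ arithmetic operations. In particular, non-preemptive speed scaling on laminar instances has a QPTAS.*

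## 4 Conclusion

Once every job fills a polynomial fraction of its window, a QPTAS for laminar instances follows from a recursion that loses nothing. The form of the energy function matters only in the last line of the proof of Lemma 2, so Theorem 1 also holds when each job has its own exponent $\alpha_j\in(1,\alpha]$. The only superpolynomial part of the algorithm is the enumeration of the multisets $M$. We do not know whether it can be avoided so as to obtain a PTAS.

## A Proof of Lemma 1

*Proof.* Trim every $X_i$ by removing a piece of length $\epsilon|X_i|$ from each end. We claim that the trimmed intervals cover at most $(1-\epsilon)|W_j|$ of any window $W_j$.

Since $W_j$ contains $X_j$, it cannot be a proper subset of any $X_i$. Hence a nonempty intersection $X_i\cap W_j$ is an initial or a final segment of $X_i$. If this segment has length $t$, trimming removes at least $\min\{t,\epsilon|X_i|\}\ge\epsilon t$ of it. Summing over $i$ proves the claim.

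Now visit the jobs in order of nondecreasing window length. At the turn of job $j$, put

$$z:=2\eta|W_j|=\frac{\epsilon|W_j|}{2n}.$$

If the interval of $j$ is shorter than $z$, move $j$ to an idle interval of length $z$ inside $W_j$. To see that one exists, note that at most $n-1$ jobs have been moved so far, each to an interval of length at most $z$. By the claim, the idle time in $W_j$ is at least

$$\epsilon|W_j|-(n-1)z=(n+1)z.$$

The $n$ jobs divide this idle time into at most $n+1$ intervals, so one of them has length at least $z$.

Job $j$ ends up with length $\max\{(1-2\epsilon)|X_j|,\,2\eta|W_j|\}$, as required. □

## B Proof of Lemma 2

*Proof.* Take $Y$ from Lemma 1. For each job $j$, let $p$ be the largest integer power of $1+\epsilon$ with $(1+\epsilon)p\le|Y_j|$. Let $Z_j$ be the slot of length $p$ that starts at the first multiple of $\epsilon p$ in $Y_j$. Then $Z_j\subseteq Y_j$, so $Z$ is a schedule. By the maximality of $p$,

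$$|Z_j|>\frac{|Y_j|}{(1+\epsilon)^2}\ge(1-2\epsilon)|Y_j|.$$

As $1-2\epsilon\ge1/2$, we get $|Z_j|\ge\eta|W_j|$, so $Z_j$ is admissible for $j$. We also get $|Z_j|\ge(1-2\epsilon)^2|X_j|\ge(1-4\epsilon)|X_j|$, and hence $E_j(|Z_j|)\le(1-4\epsilon)^{1-\alpha}E_j(|X_j|)$. □

## C Proof of Lemma 3

*Proof.* Use induction on the size of the state, and consider a rule that attains the minimum. For Stop, place the lengths of $M$ one after another in $I$. For Reserve, take the solution of the smaller state and give job $j$ one of its reserved intervals of length $p$. This interval lies in $I\subseteq W_j$, and the added energy is $E_j(p)$. For Cut, take the union of the two solutions, which lie on opposite sides of $m$. □

## D Proof of Lemma 4

*Proof.* For every $i\in R$ we have

$$\eta|I|\le\eta|W_i|\le|Z_i|\le|I|,$$

so $(S,I,M(R))$ is a state. We prove the bound by induction on its size.

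If $S=\emptyset$, then Stop applies, because the slots of $R$ are disjoint subintervals of $I$. Otherwise let $j=\max S$.

*Case 1: $I\subseteq W_j$.* The hypotheses still hold after moving $j$ from $S$ to $R$. The bound follows by induction from Reserve with $p=|Z_j|$.

*Case 2: $I\not\subseteq W_j$.* Consider those slots $Z_i$, $i\in S\cup R$, that lie inside $W_j$; one of them is $Z_j$. Let $[x,y)$ be the smallest interval containing them all. It lies in $I\cap W_j$, so it is a proper subinterval of $I=[a,b)$. Set $m:=x$ if $x>a$, and $m:=y$ otherwise. Then $a<m<b$, and $m$ is an endpoint of a slot of $Z$. So $m$ is a grid point, and each slot of $Z$ lies entirely on one side of it.

Split $S$ into $S_1,S_2$ and $R$ into $R_1,R_2$, according to whether a job runs to the left or to the right of $m$. We check that $S_1$ is an initial part of $S$. By (1), each $i\in S$ either has $W_i\subseteq W_j$ and runs inside $[x,y)$, or has $d_i\le r_j\le x$ and runs before $x$. If $m=y$, this gives $S_1=S$. If $m=x$, it gives $S_1=\{i\in S: d_i\le r_j\}$, which is an initial part because the jobs are numbered by deadline.

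Both $(S_1,R_1,[a,m))$ and $(S_2,R_2,[m,b))$ satisfy the hypotheses, and $M(R)=M(R_1)+M(R_2)$. The bound follows by induction from Cut at $m$. □

## E Proof of Theorem 1

*Proof.* Let $I^*$ be the interval from the first to the last grid point. Compute $F$ for all states in order of size, and output the schedule that the proof of Lemma 3 constructs for $(\{1,\dots,n\},I^*,\emptyset)$.

Let $X$ be any schedule, and let $Z$ be the slot schedule given by Lemma 2. Lemma 4 with $R=\emptyset$ yields

$$F(\{1,\dots,n\},I^*,\emptyset)\le E(Z)\le(1-4\epsilon)^{1-\alpha}E(X).$$

So the output exists and has energy at most $(1-4\epsilon)^{1-\alpha}\mathrm{OPT}$. This factor is $1+O(\epsilon)$ for constant $\alpha$.

There are $O(n^2g^2(n+1)^L)$ states, and the rules offer $O(ng(n+1)^L)$ values for each. Since $g=O(n^2L/\epsilon^2)$, the total number of operations is $n^{O(L)}=n^{O(\epsilon^{-1}\log(n/\epsilon))}$. □

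**Remark:** We have counted the evaluation of a power or a logarithm as one operation. For rational data and fixed rational $\alpha$ and $\epsilon$, all lengths and grid points used above have polynomial bit length. The values $E_j(p)$ may be irrational, but Lemmas 3 and 4 hold for arbitrary costs. Rounding these values up to rationals within a factor $1+\epsilon$ therefore gives a QPTAS in the bit model as well.
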